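# Stochastic Search in a Forest: The Cost of General Successor Distributions

Claude

*Autonomous unpublished manuscript*

We ask whether the model of stochastic search in an out-forest of Sethuraman and Tsitsiklis is computationally harder than the model of Denardo, Rothblum, and Van der Heyden that it generalizes. For linear utility, we find an optimal priority policy with $O(\kappa m\log m)$ arithmetic operations. Here $m$ is the number of edges, and each edge belongs to at most $\kappa$ of the explicitly listed sets that an attempt can make available. The basic model of Denardo et al. has $\kappa=1$, so their $O(m^2)$ bound improves to an optimal $O(m\log m)$. In contrast, under the strong exponential time hypothesis, the general model requires essentially quadratic time, even for inverse-polynomial accuracy in forests of depth three.

*Key words:* stochastic search; branching bandit; Gittins index; priority policy; fine-grained complexity

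## 1. Introduction.

Denardo et al. [6] modeled a research and development project as a stochastic search in an out-forest with $m$ edges, and found an optimal priority policy with $O(m^2)$ operations. In their basic model, which we call the DRV model, a successful attempt at an edge makes all of its immediate successors available. Sethuraman and Tsitsiklis [12] let the attempt release a random set of successors with an arbitrary distribution. This gave a much shorter proof that priority policies are optimal. It also gave an algorithm with exponential running time, which they suspected could not be avoided.

The theory of branching bandits already rules out an exponential lower bound. Tabulating the recursion of Keller and Oldale [10], as Choo et al. [4] do for a related model, takes $O(mL)$ operations on an input of size $L$. We do not claim this as new. It leaves both models with quadratic bounds, the best that we know of, and raises the question of whether the added generality costs anything at all.

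We show that it does, conditionally on the strong exponential time hypothesis (SETH). The cost is governed by the *overlap* $\kappa$, the largest number of possible successor sets that share an edge. Our results, all for linear utility, are as follows.

(a) An optimal priority policy can be found with $O(\kappa m\log m)$ arithmetic operations. For the DRV model this is $O(m\log m)$, which is optimal.

(b) If prizes are at most one, costs are nonnegative, and stopping is allowed, an $\varepsilon$-optimal priority policy can be found in time $\min\{\kappa m,L/\varepsilon\}$, up to logarithmic factors, using numbers of logarithmic length.

(c) Under SETH, the term $\kappa m$ in (b) cannot be improved by a polynomial factor for all inverse-polynomial $\varepsilon$. In particular, the general model cannot be solved in time $O(L^{2-\eta})$ for any $\eta>0$.

The recursion that we evaluate goes back to Whittle [14] and to [10]. We use it in the "capped value" form of Kleinberg et al. [11]; see also Zhang [16]. The algorithm draws on heavy paths [13], the composition of affine maps along a path [5], and the merging of balanced trees [3]. The lower bound starts from Williams's splitting of a formula into two halves [15]. Its main difficulty is that the recursion evaluates a polynomial only along a monotone sequence of points, and only with positive weights.

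Section 2 describes the model, §3 proves (a) for normalized instances, and §4 proves (b) and (c). Section 5 removes the normalization and treats edges with Markovian labels.

## 2. The model.

Consider an out-forest with $m\ge2$ edges, and let $A(e)$ be the set of immediate successors of edge $e$. A *state* is a set $S$ of available edges, none of which precedes another. At state $S$, the decision maker either stops or attempts some $e\in S$.

The attempt earns a reward with mean $R_e$. With probability $\pi_e$ it ends the process. With probability $p_e(X)$ it replaces $e$ by the set $X\subseteq A(e)$, where $\pi_e+\sum_Xp_e(X)=1$. Different edges have independent outcomes, and the objective is the expected total reward.

A *priority policy* ranks the edges together with the action of stopping, and always takes the highest-ranked feasible action. It is *$\varepsilon$-optimal* if it comes within $\varepsilon$ of the optimal value from every state, and *optimal* if this holds with $\varepsilon=0$. An instance is *normalized* if
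$$\rho_e:=\pi_e-R_e\ge0\qquad\text{for every }e.$$
This holds when $R_e=\pi_er_e-c_e$, with a prize $r_e\le1$ and a cost $c_e\ge0$. The model of [12] has neither this restriction nor a built-in stopping action. We reduce it to the present one in §5.

The input lists the sets $X$ with $p_e(X)>0$. Its *size* is $L=\sum_eL_e$, where $L_e=1+\sum_{X:\,p_e(X)>0}|X|$. Its *overlap* is the least $\kappa\ge1$ such that no edge belongs to more than $\kappa$ listed sets. Thus $m\le L\le(\kappa+1)m$.

When we count *operations*, arithmetic and comparisons on real numbers have unit cost. When we speak of *time*, we mean a random-access machine with words of logarithmic length. Logarithms are to base 2.

### 2.1. Relation to other models.

The DRV model lists only $\varnothing$ and $A(e)$, so $\kappa=1$. Two other models have overlap one after we insert *free* edges, with $R_e=\pi_e=0$.

(a) Suppose that the successors of $e$ become available independently, given that the process continues. Let $e$ release one free edge per successor, and let each free edge release that successor with the appropriate probability.

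(b) In Pandora's problem with forest precedence constraints, solved in polynomial time by Boodaghians et al. [2], a box is an edge that releases its child boxes and one free edge. The free edge releases exactly one leaf, which pays the prize found in the box and ends the process. Here $m$ is of the order of the total support size of the prize distributions.

For deterministic sequencing under tree precedence, an $O(m\log m)$ algorithm is classical [1]. There, merging two jobs requires only their own data. Here, the probability of reaching an edge depends on how far every subtree along the way has been explored.

## 3. Main result.

Throughout §§3–4 the instance is normalized. Working from the leaves upward, define on $[0,1]$
$$g_e(u)=\sum_Xp_e(X)\prod_{d\in X}f_d(u).\tag{1}$$
Let the *index* $\gamma_e$ be any solution in $[0,1]$ of
$$\int_{\gamma_e}^1\bigl(1-g_e(u)\bigr)\,du=\rho_e.\tag{2}$$
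If there is no solution, then $\int_0^1(1-g_e)<\rho_e$, and we set $\gamma_e=0$. Finally, let
$$f_e(u)=\begin{cases}g_e(u),&u<\gamma_e,\\1,&u\ge\gamma_e.\end{cases}\tag{3}$$
Because $g_e=1$ between any two solutions of (2), the function $f_e$ does not depend on the solution chosen.

Let $n_e$ be the number of edges in the subtree of $e$, including $e$. By induction, $f_e$ is a nondecreasing, right-continuous step function with at most $n_e$ breakpoints. It is the distribution function of a random variable $Y_e\in[0,\gamma_e]$. Take these variables to be independent, and write $Y_S=\max_{e\in S}Y_e$, with $Y_\varnothing=0$.

The next lemma is the known index rule. We include a proof because we will reuse it.

**Lemma 3.1.** *The optimal value at state $S$ is $\mathbb E[Y_S]$. It is optimal to attempt an available edge of largest index, with ties broken arbitrarily, and to stop when no available edge has a positive index.*

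*Proof.* For $M\ge0$, let
$$W_e(M)=R_e+\sum_Xp_e(X)\,\mathbb E\max\{M,Y_X\}.$$
For $M\le1$, this equals $M+\int_M^1(1-g_e)-\rho_e$. For $M>1$, it equals $R_e+(1-\pi_e)M\le M$. Hence $W_e(M)\le M$ whenever $M\ge\gamma_e$. If $\gamma_e>0$ and $M\le\gamma_e$, then (2) gives
$$W_e(M)=M+\int_M^1(1-f_e)=\mathbb E\max\{M,Y_e\}.$$
In all cases,
$$\mathbb E\max\{M,Y_e\}=\max\{M,W_e(M)\}.\tag{4}$$

For $e\in S$, substitute $M=Y_{S\setminus\{e\}}$ and take expectations, to obtain
$$\mathbb E[Y_S]\ge R_e+\sum_Xp_e(X)\,\mathbb E[Y_{(S\setminus\{e\})\cup X}].$$
Equality holds if $\gamma_e$ is positive and largest in $S$, since then $Y_{S\setminus\{e\}}\le\gamma_e$. Also, $\mathbb E[Y_S]\ge0$, with equality if no index in $S$ is positive. Thus $\mathbb E[Y_S]$ solves the optimality equations of a process with at most $m$ attempts, and the stated actions attain the maximum. □

Writing out every $f_e$ can take quadratic time, even on a path. We will instead obtain $f_e$ by modifying the function of one successor in place.

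**Lemma 3.2.** *A step function $f:[0,1)\to[0,1]$ can be stored so as to support the following tasks, where $n$ bounds the number of stored pieces before and after the task.*

*(a) List the pieces, in $O(n)$ operations.*

*(b) Evaluate $\int_M^1(1-f)$ at a given $M$, or find an $M$ at which it takes a given value, in $O(\log 2n)$ operations.*

*(c) Given a sorted partition of $[0,1)$ into at most $s\le n$ intervals, and an affine map of $[0,1]$ into itself for each interval, apply each map to the values of $f$ on its interval, in $O(s\log(2n/s))$ amortized operations.*

*Proof.* Store the pieces in order at the leaves of a 2–3 tree. Each node records the interval that it covers, a number $\mu$, and an affine map that is *pending* for its children. The mean of $f$ on the interval is obtained from $\mu$ by applying the maps pending at the proper ancestors, nearest first.

Affine maps commute with averaging. We can therefore apply a map $T$ to the whole interval of a node in $O(1)$ operations, by replacing $\mu$ with $T(\mu)$ and composing $T$ with the pending map. To *push* a node is to apply its pending map to its children and reset that map to the identity.

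Task (a) is a traversal, and task (b) is a single descent from the root. In both we compose the pending maps along the way, without changing the tree.

For (c), visit and push, from the top down, the nodes whose intervals contain a left endpoint of the partition. At height $i$ there are at most $\min\{s,n/2^i\}$ such nodes, so there are $O(s\log(2n/s))$ in all. One left-to-right traversal finds them. Cut the visited leaves at the endpoints. Each resulting leaf, and each unvisited child of a visited node, lies within a single interval of the partition and receives that interval's map.

Then proceed upward through the visited nodes. Split any node with more than three children, add new roots if necessary, and recompute each $\mu$ as a weighted average over the children. This is valid because the visited nodes have been pushed. Nodes are never deleted, and there are fewer internal nodes than leaves, so creating nodes costs $O(1)$ amortized operations per new leaf. □

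**Theorem 3.1.** *For a normalized instance, all indices and an optimal priority policy can be computed with $O(\kappa m\log m)$ operations.*

*Proof.* Process the edges from the leaves upward. At edge $e$, choose $h\in A(e)$ with $n_h$ largest, and call the other immediate successors *light*. A light successor $d$ has $n_d\le n_e/2$. If $e$ is a leaf, put $f_h\equiv1$ and $n_h=0$. Let
$$s_e=n_e-n_h=1+\sum_{d\text{ light}}n_d.$$
Since $f_h$ occurs at most once in each product in (1), we have $g_e=a+bf_h$, where
$$a=\sum_{X\not\ni h}p_e(X)\prod_{d\in X}f_d,\qquad b=\sum_{X\ni h}p_e(X)\prod_{d\in X\setminus\{h\}}f_d.\tag{5}$$
These functions satisfy $a,b\ge0$ and $a+b\le1$. They are constant on each of the at most $s_e$ intervals determined by the breakpoints of the light successors. We perform four steps.

(i) List the pieces of the light functions $f_d$, and merge their breakpoints into one sorted list.

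(ii) Sweep this list from right to left, maintaining the products and sums in (5). When $f_d$ drops from $v$ to $v'<v$, we have $v>0$. Multiply the at most $\kappa$ affected products by $v'/v$, and adjust the sums.

(iii) Apply the maps $x\mapsto a+bx$ to the stored function $f_h$, turning it into $g_e$.

(iv) Solve (2). Apply the identity on $[0,\gamma_e)$ and the constant map $1$ on $[\gamma_e,1)$, obtaining $f_e$.

In step (i), merge along a Huffman tree [7] for the weights $n_d$. Building that tree takes $O(|A(e)|\log m)$ operations. By the entropy bound for Huffman trees, the merges take $O(\sum_{d\text{ light}}n_d\log(2s_e/n_d))$ operations. By Lemma 3.2, step (iii) takes $O(s_e\log(4n_e/s_e))$ operations and step (iv) takes $O(\log m)$. Since $n_d\le s_e$ and $\log(n_e/n_d)\ge1$ for light $d$, these three steps together cost
$$O\Bigl((1+|A(e)|)\log m+\sum_{d\text{ light}}n_d\log(n_e/n_d)\Bigr).$$

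Charge $\log(n_e/n_d)$ to each edge in the subtree of $d$. The charges to a fixed edge form part of a telescoping sum of nonnegative terms along its path to the root, so they total at most $\log m$. Therefore,
$$\sum_e\sum_{d\text{ light}}n_d\le\sum_e\sum_{d\text{ light}}n_d\log(n_e/n_d)\le m\log m.\tag{6}$$
Steps (i), (iii), and (iv) thus cost $O(m\log m)$ in all. Step (ii) costs $O(L_e+\kappa s_e)$ at $e$, which sums to $O(\kappa m\log m)$ by (6). Sorting the indices gives an optimal priority policy, by Lemma 3.1. □

For $\kappa=1$ the bound is optimal, even in the DRV model. Take $m$ isolated edges with $\pi_e=1$ and distinct rewards in $(0,1)$. An optimal priority policy must sort the rewards, which requires $\Omega(m\log m)$ comparisons.

## 4. Precision and lower bounds.

Exact indices can be long rational numbers, so a count of operations does not by itself bound the running time. We first show that short numbers suffice, and that the factor $\kappa$ can be traded for accuracy.

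**Theorem 4.1.** *Let $0<\varepsilon<1$. For a normalized instance whose data are rationals of $O(\log(L/\varepsilon))$ bits, an $\varepsilon$-optimal priority policy can be computed in time*
$$\min\{\kappa m,\;L/\varepsilon\}\cdot\bigl(\log(L/\varepsilon)\bigr)^{O(1)}.$$

*Proof.* We describe a coarse variant of the algorithm in exact arithmetic, and then run both algorithms in finite precision.

*The coarse variant.* Let $\delta$ be the largest power of $1/2$ with $\delta\log m\le\varepsilon/2$. In step (i), move each breakpoint of a light function down to the nearest multiple of $\delta$, and discard empty pieces. Each light function then has at most $1/\delta$ pieces. Step (ii) costs $O(L_e/\delta+s_e)$, and the total is $O((L/\varepsilon)\log m)$ operations.

Write $\hat Y_e$ for independent variables with the distribution functions that this variant computes. Put $\tilde Y_d=\delta\lfloor\hat Y_d/\delta\rfloor$ if $d$ is light, and $\tilde Y_d=\hat Y_d$ otherwise. The proof of (4) applies to $\hat Y_e$ and
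$$\hat W_e(M)=R_e+\sum_Xp_e(X)\,\mathbb E\max\{M,\tilde Y_X\}.$$
Suppose that the computed index of $e$ is positive and largest in $S$. Since $\tilde Y_d\le\hat Y_d$,
$$\mathbb E[\hat Y_S]=\mathbb E[\hat W_e(\hat Y_{S\setminus\{e\}})]\le R_e+\sum_Xp_e(X)\,\mathbb E[\hat Y_{(S\setminus\{e\})\cup X}].$$
If no computed index in $S$ is positive, then $\hat Y_S=0$. By induction, the policy based on the computed indices earns at least $\mathbb E[\hat Y_S]$.

Let $\eta_e=\delta\log n_e$. We claim that
$$\mathbb E\max\{M,\hat Y_e\}\ge\mathbb E\max\{M,Y_e-\eta_e\}\qquad\text{for all }M\ge0.\tag{7}$$
Assume (7) for every $d\in A(e)$. Then $\mathbb E\max\{M,\tilde Y_d\}\ge\mathbb E\max\{M,Y_d-\eta_e\}$ for each such $d$. For light $d$, this follows from (7) at $M+\delta$, together with $\tilde Y_d\ge\hat Y_d-\delta$ and $\eta_d+\delta\le\eta_e$. Replacing one variable at a time, while conditioning on the others, gives
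$$\mathbb E\max\{M,\tilde Y_X\}\ge\mathbb E\max\{M+\eta_e,Y_X\}-\eta_e.$$
Hence $\hat W_e(M)\ge W_e(M+\eta_e)-\eta_e$, and (4) yields (7) for $e$. The same replacement argument now gives $\mathbb E[\hat Y_S]\ge\mathbb E[Y_S]-\delta\log m$. The coarse policy is therefore $\varepsilon/2$-optimal.

*Finite precision.* Let $\tau$ be the largest power of $1/2$ with $\tau\le\varepsilon/(8m)$. All indices, and hence all breakpoints, will be multiples of $\tau$ and will be stored exactly. Round the probabilities, products, and averages down to multiples of a much smaller unit $\xi$. To avoid division in step (ii), keep each product in a balanced binary tree of its factors, at an extra factor $O(\log m)$ in cost. The sums of the rounded products are maintained exactly.

Compare this run with an exact run of (1) and (3), coarse or not as appropriate, that uses the same numbers $\gamma_e$. Their trees have the same shape. In both runs, every map has the form $x\mapsto a+bx$ with $a,b\ge0$ and $a+b\le1$, so it preserves $[0,1]$ and does not increase distances. Define the error of a node as the error in its $\mu$, plus the sum of the uniform errors of the maps pending at its proper ancestors.

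A push raises the error of each descendant by $O(\xi)$. A recomputed average has error at most $O(\xi)$ above the largest error of its children. Applying a new map adds the error of that map, plus $O(\xi)$. The error of a map given by (5) is at most $O(\xi L_e)$ plus the sum of the errors of the light functions, because all factors lie in $[0,1]$ and $\sum_Xp_e(X)\le1$. Reading a value or an integral adds $O(\xi\log m)$.

Thus the largest error at $e$ exceeds the sum of the largest errors at its immediate successors by $O(\xi(L_e+|A(e)|)\log m)$. All errors are consequently $O(\xi L\log m)$. With numbers of $O(\log(L/\varepsilon))$ bits, we can therefore evaluate
$$D_e(M)=\int_M^1(1-g_e)-\rho_e$$
to within $\tau$ at any multiple $M$ of $\tau$.

Choose $\gamma_e=0$ if the computed $D_e(0)$ is nonpositive. Otherwise, choose $\gamma_e=1$ if the computed $D_e(1)$ is positive. In the remaining case, use bisection to find $\gamma_e$ such that the computed value is positive at $\gamma_e$ and nonpositive at $\gamma_e+\tau$. Since $D_e$ is 1-Lipschitz and $D_e(1)\le0$, either $|D_e(\gamma_e)|\le2\tau$, or $\gamma_e=0$ and $D_e(0)\le0$.

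The computed indices are therefore valid outputs of the exact-arithmetic algorithm for a normalized instance in which each $R_e$ has moved by at most $2\tau$. This changes the value of any policy by at most $2m\tau$, so the additional loss is at most $4m\tau\le\varepsilon/2$. Running whichever of the two algorithms has the smaller bound completes the proof. □

We turn to the lower bound. SETH [8] asserts that for every $\lambda>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\lambda)n})$. By the sparsification lemma [9], it has the following consequence.

(H) *For every $\lambda>0$ there is a $c$ such that satisfiability of CNF formulas with $n$ variables and at most $cn$ clauses cannot be decided in time $O(2^{(1-\lambda)n})$.*

**Theorem 4.2.** *Assume SETH, and let $0<\eta<\theta\le1$. There is a constant $C$ such that no algorithm finds an $L^{-C}$-optimal priority policy in time $O(L^{1+\theta-\eta})$ for all normalized instances with $\kappa\le L^\theta$. This holds even if the forest consists of two trees of depth three, every listed set has at most $C$ elements, and the data are rationals of at most $C\log L$ bits.*

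Theorem 4.1 solves the same instances in time $L^{1+\theta}(\log L)^{O(1)}$, so the exponent is tight for every $\theta$.

*Proof.* Take $c$ from (H) with $\lambda=\eta/4$. Let $\alpha=\eta/8$ and $k=\lceil2c/\alpha\rceil$. Consider a formula with $n$ variables and at most $cn$ clauses, where $n$ is large, and let $Z$ be its number of satisfying assignments.

*A polynomial.* Divide the variables into a first group of $\lfloor\theta n/(1+\theta)\rfloor$ variables, with $P$ assignments, and a second group, with $N$ assignments $y_0,\ldots,y_{N-1}$. Then $P\le N^\theta$ and $2^{n/2}\le N\le2\cdot2^{n/(1+\theta)}$.

Divide the clauses into $k$ blocks, possibly empty, of at most $\alpha n$ clauses each. Let $\mathcal D$ consist of the pairs $(j,B)$ in which $B$ is a subset of block $j$, so that $|\mathcal D|\le k2^{\alpha n}$.

For an assignment $x$ to the first group, let $X_x\subseteq\mathcal D$ consist of the $k$ pairs $(j,B)$ in which $B$ is the set of clauses of block $j$ not satisfied by $x$. For $d=(j,B)$, let $z^t_d=1$ if $y_t$ satisfies every clause in $B$, and $z^t_d=0$ otherwise. The polynomial
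$$G(v)=\frac1P\sum_x\prod_{d\in X_x}v_d$$
is homogeneous of degree $k$, and $\sum_tG(z^t)=Z/P$.

*A monotone sequence of points.* The vectors $z^t$ need not be ordered, so they cannot serve as successive values of distribution functions. We use instead
$$v^{t,i}=\frac{kt\,\mathbf 1+i\,z^t}{kN},\qquad 0\le t<N,\quad 0\le i\le k.$$
These vectors lie in $[0,1]^{\mathcal D}$ and are coordinatewise nondecreasing in the lexicographic order of $(t,i)$. For fixed $t$, the value $G(v^{t,i})$ is a polynomial in $i$ of degree at most $k$, and its coefficient of $i^k$ is $G(z^t)/(kN)^k$. Taking $k$th differences gives
$$\sum_{t,i}(-1)^{k-i}\binom ki G(v^{t,i})=\frac{k!\,Z}{P(kN)^k}.\tag{8}$$

To realize the signs in (8), partition $[1/2,1)$ in two ways into lexicographically ordered intervals $I^\pm_{t,i}$, closed on the left, with lengths
$$\ell^\pm_{t,i}=\frac{1\pm(-1)^{k-i}2^{-k}\binom ki}{2(k+1)N}.$$
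For either sign, the lengths are positive and sum to $1/2$. Let $J^\pm=\sum_{t,i}\ell^\pm_{t,i}G(v^{t,i})$. By (8),
$$J^+-J^-=\Delta Z,\qquad\text{where}\quad\Delta=\frac{k!}{2^k(k+1)NP(kN)^k}.\tag{9}$$

*The forest.* There is one tree for each sign. Its top edge $e^\pm$ has termination probability zero, and
$$R_{e^+}=-\tfrac12,\qquad R_{e^-}=-\tfrac12-\tfrac\Delta2.$$
The immediate successors of $e^\pm$ are free edges, one for each $d\in\mathcal D$. An attempt at $e^\pm$ releases $X_x$ for a uniformly random $x$.

An attempt at $d$ releases exactly one leaf, which has termination probability one and a reward in $[1/2,1]$. Choose these leaves so that the distribution function of the released reward is $0$ below $1/2$, is $v^{t,i}_d$ on $I^\pm_{t,i}$, and is $1$ at $1$. This takes between $N$ and $(k+1)N+1$ leaves for each $d$.

The instance is normalized, with $N\le L=O(N2^{\alpha n})$ and $\kappa\le P\le L^\theta$. Its listed sets have at most $k$ elements, and its data have $O(\log L)$ bits. It can be constructed in time $Ln^{O(1)}$.

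*The first action.* By (1)–(3), each $f_d$ is the distribution function just described, so $Y_d\ge1/2$ and $\int_0^1g_{e^\pm}=J^\pm$. Since $\rho_{e^\pm}\ge1/2$, we have $Y_{e^\pm}\le\gamma_{e^\pm}\le1/2$. By Lemma 3.1, the expected optimal value after attempting $e^\pm$ at state $\{e^+,e^-\}$ is therefore $1-J^\pm$. The two possible first attempts have values
$$Q^+=\tfrac12-J^+,\qquad Q^-=\tfrac12-J^--\tfrac\Delta2,$$
and (9) gives $Q^--Q^+=\Delta(Z-\tfrac12)$. Stopping has value zero. Since $G(v^{0,0})=0$ and $G\le1$,
$$Q^+\ge\ell^+_{0,0}\ge\frac1{4(k+1)N}\ge\frac\Delta2.$$

Thus the best action beats each of the other two by at least $\Delta/2$, and it is $e^-$ exactly when the formula is satisfiable. For a sufficiently large constant $C$, we have $L^{-C}<\Delta/2$. The first action of an $L^{-C}$-optimal priority policy then decides satisfiability. Finally,
$$\Bigl(\frac1{1+\theta}+\alpha\Bigr)(1+\theta-\eta)\le1-\frac\eta2+2\alpha=1-\frac\eta4,$$
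so a running time of $O(L^{1+\theta-\eta})$ would contradict (H). □

The following observations show why the hard instances have the form that they do.

(a) High accuracy is needed. By Theorem 4.1, any fixed $\varepsilon$ can be achieved in nearly linear time, whatever the overlap.

(b) Depth three is needed. At depth two, every light function has at most one breakpoint. The sweeps then cost $O(L)$ in all, and the algorithm takes $O(L+m\log m)$ operations.

## 5. Extensions.

We first return to the model exactly as formulated in [12]. The rewards are arbitrary, and the search must continue until it terminates or no edge is available.

**Theorem 5.1.** *In the model of [12] with linear utility, an optimal priority policy can be computed with $O(\kappa m\log m)$ operations.*

*Proof.* We make two changes to the rewards, each in $O(L)$ operations. For a given initial state $S$ and policy, let $x_e$ be the probability that $e$ is attempted, and let $y_e\ge x_e$ be the probability that it is ever available.

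First, working from the leaves upward, define
$$r_e=R_e+\sum_Xp_e(X)\sum_{d\in X}\beta_d,\qquad R'_e=r_e-\beta_e,$$
where $\beta_e=\max\{r_e,0\}$ if $\pi_e=0$, and $\beta_e=0$ otherwise. Then $R'_e\le0$ whenever $\pi_e=0$, and
$$\sum_ex_eR_e=\sum_ex_eR'_e+\sum_{e\in S}\beta_e-\sum_e(y_e-x_e)\beta_e.\tag{10}$$
Edges with $\beta_e>0$ have $R'_e=\pi_e=0$. The last sum in (10) is nonnegative, and it vanishes if these edges are ranked first.

Second, imagine that all outcomes are drawn in advance. Let $\mathcal N$ be the event that no edge reachable from $S$ terminates the process. Every policy that does not stop voluntarily has $\sum_ex_e\pi_e=1-\Pr(\mathcal N)$. The termination probability $t_e$ from state $\{e\}$ is given by
$$1-t_e=\sum_Xp_e(X)\prod_{d\in X}(1-t_d).$$
Call $e$ *idle* if $t_e=0$. An idle edge has $\pi_e=0$ and releases only idle edges. Choose $K$ so that $Kt_e>\sum_d|R'_d|$ for every nonidle $e$. Put $R''_e=0$ for idle edges, and $R''_e=R'_e+K\pi_e$ for the others. Then
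$$\sum_ex_eR'_e=\sum_ex_eR''_e-K\bigl(1-\Pr(\mathcal N)\bigr)+\sum_{e\text{ idle}}x_eR'_e.\tag{11}$$
An idle edge has $R'_e\le0$ and $x_e\ge\Pr(\mathcal N\text{ and }e\text{ is reachable})$. Equality holds if $e$ is ranked after all nonidle edges, because termination is impossible once only idle edges are available.

Since $R''_e\le0$ whenever $\pi_e=0$, a positive rescaling normalizes $R''$. Apply Theorem 3.1 to that instance, with stopping allowed. Every nonidle edge has a positive index, because searching its subtree to the end has positive value. Every idle edge has $g_e\equiv1$ and $\rho_e=0$, so any number in $[0,1]$ solves (2) for it.

Give the edges with $\beta_e>0$ the index $1$, which solves (2), and rank them first. Give the other idle edges a positive index below those of all nonidle edges. The resulting priority policy never stops while an edge is available. It maximizes $\sum_ex_eR''_e$ and the last sum in (11), and it makes the last sum in (10) vanish. It is therefore optimal for the original rewards. □

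The method also allows outcomes along a path to be dependent. Suppose that an edge becomes available with an observed *label*, taken from a set of $q$ elements. The data $R_e$, $\pi_e$, and $p_e$ depend on this label, and the outcome of the attempt is otherwise independent of the past. A listed set now consists of labeled successors, with at most one label for each successor. Let $\kappa$ bound the total number of occurrences of any labeled edge in the lists.

**Theorem 5.2.** *For fixed $q$ and linear utility, an optimal priority ordering of the labeled edges can be computed with $O(\kappa m\log m)$ operations.*

*Proof.* Equations (1)–(3), Lemma 3.1, and the reduction in Theorem 5.1 apply to labeled edges without change. Collect the $q$ functions belonging to $e$ in a vector $f_e$, which has at most $qn_e$ breakpoints. A listed set contains at most one labeled copy of $h$. Hence $g_e=a+Bf_h$, where the vector $a$ and the $q\times q$ matrix $B$ depend only on the light successors.

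In Lemma 3.2, store vector means and affine maps of $\mathbb R^q$. In step (ii), update each coordinate that changes at a breakpoint. Perform step (iv) once for each coordinate. Every count in the proof of Theorem 3.1 grows by a factor that depends only on $q$. □

Theorem 5.2 covers the frontier exploration problem of Choo et al. [4] on a rooted forest, with the conditional probabilities of the labels given. Testing a node is an attempt, its observed label is passed to all of its children, and discounting is a termination probability. The overlap is at most $q$. For a fixed number of labels, an optimal policy on $n$ nodes can thus be computed with $O(n\log n)$ operations, in place of their $O(n^2)$. We have not treated the exponential utilities considered in [6, 12].
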